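# Dual Descent Methods through a Comparison of Areas

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short proof of the main convergence theorem of Bento, Cruz Neto, Soubeyran and Sousa Júnior for dual descent methods. The objective is lower semicontinuous, continuous on its domain, and has the Kurdyka–Łojasiewicz property at a reference point. Steps are measured by a quasi-distance equivalent to the Euclidean distance, and step parameters lie in a compact positive interval. The theorem says that a sequence which starts close enough to the reference point, in position and in value, and does not fall below its value, stays nearby, has finite length and converges to a critical point. The proof reads the length as an area and measures this area by horizontal slices. It uses neither the case analysis nor the telescoping inequality of the original, and it gives smaller constants under weaker hypotheses.

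**Keywords** Dual descent · Kurdyka–Łojasiewicz property · Quasi-distance · Finite length · Layer-cake formula

**Mathematics Subject Classification** 90C30 · 49M29

## 1 Introduction

Bento, Cruz Neto, Soubeyran and Sousa Júnior [1] model an agent who reduces a tension $f$ by successive changes, whose cost is a quasi-distance. Their method is called dual because the decrease of $f$ controls both the cost of a step and a subgradient at the new point. Their main convergence result, [1, Theorem 3.1], gives an explicit condition on the starting point under which the sequence is captured near a point with the Kurdyka–Łojasiewicz property and has finite total cost.

The difficulty is that the subgradient is taken at the end of the step. The Kurdyka–Łojasiewicz inequality therefore bounds the length by an upper Riemann sum of $\varphi'$, where $\varphi$ is the desingularizing function, and the integral of $\varphi'$ does not control such a sum. There are two established ways around this.

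(i) The primal argument of Attouch and Bolte [2] and Attouch et al. [3] compares each step with the previous one. Lewis and Tian [4, Theorem 5.4] give a very concise version; see also Frankel et al. [5] and Ochs [6]. Applied to the dual method, it gives finite length, but with a constant that depends on the ratio of the extreme step parameters. This does not yield the capture condition of [1] in general (see Sect. 4).

(ii) The dual argument of [1] follows Alaa and Pierre [7] and, as far as I recall, goes back to Merlet and Pierre [8]. It distinguishes whether or not a step halves the gap in $f$, estimates the two kinds of steps differently, and merges the estimates into an inequality that telescopes.

The proof below bounds all steps at once. Draw each step as a rectangle whose base is the decrease of $f$ and whose area is the cost. Fix a height and take the first rectangle that exceeds it. The total base of the rectangles exceeding that height is at most the base of this first one plus the gap that remains after it. The descent condition bounds the first term, and the Kurdyka–Łojasiewicz inequality bounds the second. Integrating over the height bounds the length.

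The layer-cake formula used here is classical, and choosing the first index at which a level is exceeded is familiar from maximal inequalities. I have not found this argument in the literature on descent methods. The induction that keeps the iterates in a ball and the passage to the limit are standard [1, 3].

Section 2 fixes the definitions. Section 3 proves the theorem and then derives the global convergence result and the rates. Section 4 compares the proof with (i) and (ii), and Sect. 5 concludes.

## 2 Preliminaries on Nonsmooth Analysis

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\partial f$ be its limiting subdifferential [9]. A point $x$ is *critical* if $0\in\partial f(x)$. The only property of $\partial f$ needed is closedness, which follows from its definition: if $y^k\to y\in\operatorname{dom}f$, $f(y^k)\to f(y)$, $v^k\in\partial f(y^k)$ and $v^k\to v$, then $v\in\partial f(y)$.

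**Definition 2.1** The function $f$ has the *Kurdyka–Łojasiewicz property* at $\tilde x\in\operatorname{dom}\partial f$ if there are $\eta\in\,]0,+\infty]$, a neighborhood $U$ of $\tilde x$, and a continuous concave function $\varphi:[0,\eta[\,\to\mathbb R_+$, with $\varphi(0)=0$ and with a continuous positive derivative on $]0,\eta[$, such that

$$\varphi'\big(f(x)-f(\tilde x)\big)\,\|w\|\ge 1\quad\text{whenever } x\in U,\ \ 0<f(x)-f(\tilde x)<\eta,\ \ w\in\partial f(x). \tag{KL}$$

Write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The layer-cake formula [10, Theorem 1.13] states that a measurable function $g\ge0$ on an interval satisfies

$$\int g(s)\,ds=\int_0^{+\infty}|\{g>t\}|\,dt .$$

## 3 Dual Descent Methods

**Definition 3.1** A *quasi-distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality $q(x,y)\le q(x,z)+q(z,y)$, and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$.

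Put $B_q(x,\rho):=\{y: q(x,y)<\rho\}$, and let $B(x,\varepsilon)$ be the open Euclidean ball. The following assumptions, taken from [1], are in force throughout.

**Assumption 3.1** The function $f$ is proper, lower semicontinuous and continuous on $\operatorname{dom}f$. There are $\beta_1,\beta_2>0$ with $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$ for all $x,y$.

**Method 3.1** *Fix $a,b>0$, $0<\bar\lambda\le\tilde\lambda<+\infty$ and $x^0\in\operatorname{dom}f$. At step $k\geq 0$, select $\lambda_k\in[\bar\lambda,\tilde\lambda]$, a point $x^{k+1}$ and $w^{k+1}\in\partial f(x^{k+1})$ with*

$$(a/\lambda_k)\,q^2(x^k,x^{k+1})\le f(x^k)-f(x^{k+1}), \tag{1}$$

$$b\lambda_k\|w^{k+1}\|^2\le f(x^k)-f(x^{k+1}). \tag{2}$$

From now on $\{x^k\}$ is generated by Method 3.1, and

$$q_k:=q(x^k,x^{k+1}),\qquad d_k:=f(x^k)-f(x^{k+1})\ge0,\qquad \alpha:=\sqrt{\tilde\lambda/a},\qquad \kappa:=1/\sqrt{ab}.$$

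Inequality (1) and the product of (1) and (2) give, respectively,

$$q_k\le\alpha\sqrt{d_k},\qquad q_k\|w^{k+1}\|\le\kappa\, d_k. \tag{3}$$

### 3.1 Convergence Analysis

The first statement is the usual partial convergence result.

**Proposition 3.1** *If $\bar x$ is an accumulation point of $\{x^k\}$, then $f(x^k)\downarrow f(\bar x)$ and $\bar x$ is critical.*

*Proof* Lower semicontinuity gives $f(\bar x)\le f(x^0)<+\infty$. Continuity on $\operatorname{dom}f$ and monotonicity of $\{f(x^k)\}$ then give $f(x^k)\downarrow f(\bar x)$. Thus $d_k\to0$, so $w^k\to0$ by (2), and closedness yields $0\in\partial f(\bar x)$. □

The next lemma is the comparison of areas.

**Lemma 3.1** *Let $g,h\ge0$ be measurable on $]0,R[$, and let $p_k,d_k\ge0$, $0\le k<N$, be numbers with $\sum_{k<N}d_k\le R$. Suppose that, for every $k$,*

$$p_k\le g\ \text{ on }\ ]0,d_k[\,,\qquad p_k\le h\ \text{ on }\ ]0,\,d_{k+1}+\dots+d_{N-1}[\,.$$

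*Then $\sum_{k<N}p_kd_k\le\int_0^R(g+h)$.*

*Proof* Fix $t>0$ and let $k$ be the first index with $p_k>t$. Then $g>t$ and $h>t$ on the two respective intervals, so

$$\sum_{j:\,p_j>t}d_j\ \le\ d_k+(d_{k+1}+\dots+d_{N-1})\ \le\ |\{g>t\}|+|\{h>t\}|.$$

If there is no such index, the left side is zero and the outer inequality still holds. Integrate over $t>0$: the left side gives $\sum_jp_jd_j$, and the right side gives $\int_0^R(g+h)$. □

The main result follows.

**Theorem 3.1** *Let Assumption 3.1 hold, and let $f$ have the Kurdyka–Łojasiewicz property at $\tilde x$, with $U,\eta,\varphi$ as in Definition 2.1. Take $\varepsilon>0$ with $B(\tilde x,\varepsilon)\subset U$, take $0<\rho<\varepsilon\beta_1$, and put $r_k:=f(x^k)-f(\tilde x)$. Suppose that*

$$0\le r_0<\eta, \tag{4}$$

$$q(\tilde x,x^0)+2\alpha\sqrt{r_0}+\kappa\,\varphi(r_0)<\rho, \tag{5}$$

$$x^k\in B_q(\tilde x,\rho)\ \Longrightarrow\ r_{k+1}\ge0,\qquad k=0,1,\dots \tag{6}$$

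*Then $x^k\in B_q(\tilde x,\rho)$ for every $k$,*

$$\sum_{k=0}^{+\infty}q(x^k,x^{k+1})\le2\alpha\sqrt{r_0}+\kappa\,\varphi(r_0), \tag{7}$$

*and $\{x^k\}$ converges to a critical point $\bar x$. Moreover, $f(x^k)\to f(\bar x)=f(\tilde x)$.*

*Proof* By (5), $x^0\in B_q(\tilde x,\rho)$. Suppose that $x^0,\dots,x^{N-1}$ lie in this ball, which is contained in $U$ by Assumption 3.1. Then $r_N\ge0$ by (6), so $\sum_{k<N}d_k=r_0-r_N\le r_0$. For $k<N$ put $p_k:=q_k/d_k$, with $p_k:=0$ if $d_k=0$. By (3), $q_k=p_kd_k$ in all cases, and

$$p_k\le\frac{\alpha}{\sqrt s}\qquad\text{for }0<s<d_k.$$

If $0<s<d_{k+1}+\dots+d_{N-1}=r_{k+1}-r_N$, then $k+1<N$ and $s<r_{k+1}<\eta$, so (KL) applies at $x^{k+1}$. Together with (3) and the concavity of $\varphi$, it gives

$$p_k\le\frac{\kappa}{\|w^{k+1}\|}\le\kappa\,\varphi'(r_{k+1})\le\kappa\,\varphi'(s).$$

Lemma 3.1 now yields

$$\sum_{k<N}q_k\le\int_0^{r_0}\Big(\frac{\alpha}{\sqrt s}+\kappa\,\varphi'(s)\Big)\,ds=2\alpha\sqrt{r_0}+\kappa\,\varphi(r_0). \tag{8}$$

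By (5) and the triangle inequality, $x^N\in B_q(\tilde x,\rho)$. By induction, all iterates lie in this ball, all $r_k$ are nonnegative, and (7) holds.

By (7) and Assumption 3.1, $\{x^k\}$ is a Cauchy sequence, and its limit satisfies $\|\bar x-\tilde x\|\le\rho/\beta_1<\varepsilon$. Hence $\bar x\in U$. By Proposition 3.1, $0\in\partial f(\bar x)$ and $f(\bar x)-f(\tilde x)=\lim r_k\in[0,\eta[$. If this limit were positive, (KL) would fail for $x=\bar x$ and $w=0$. So $f(\bar x)=f(\tilde x)$. □

**Remark 3.1** Theorem 3.1 contains [1, Theorem 3.1]. The constants there are $C_1=2\kappa$ and $C_2=\sqrt2\,\alpha/(\sqrt2-1)=(2+\sqrt2)\alpha$, so hypotheses (8)–(10) of [1] read

$$0<r_0<\eta,\qquad q(\tilde x,x^0)+(3+\sqrt2)\,\alpha\sqrt{r_0}+2\kappa\,\varphi(r_0)<\rho,$$

$$x^k\in B_q(\tilde x,\rho)\ \Longrightarrow\ x^{k+1}\in B_q(\tilde x,\varepsilon\beta_1)\ \text{ and }\ r_{k+1}\ge0 .$$

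These imply (4)–(6). The conclusions in [1] are those above, with finiteness of the sum in place of (7). The proof above also covers sequences that become constant, and it does not need $f$ to be bounded below.

The rest of this section derives consequences and is not needed for Theorem 3.1. The first one is [1, Theorem 3.2].

**Theorem 3.2** *Let Assumption 3.1 hold, and let $f$ have the Kurdyka–Łojasiewicz property at every point of $\operatorname{dom}\partial f$. Then either $\|x^k\|\to+\infty$, or $\sum_kq_k<+\infty$ and $\{x^k\}$ converges to a critical point.*

*Proof* If $\|x^k\|\not\to+\infty$, take an accumulation point $\tilde x$. By Proposition 3.1 it is critical and $r_k\downarrow0$, so (6) holds. Fix $\varepsilon$ and $\rho$ as in Theorem 3.1. Since $q(\tilde x,x^k)\to0$ along a subsequence, (4) and (5) hold with some $x^{k_0}$ as starting point, and Theorem 3.1 applies. □

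**Corollary 3.1** *Under the assumptions of Theorem 3.1, $q(x^k,\bar x)\le2\alpha\sqrt{r_k}+\kappa\,\varphi(r_k)$ for every $k$.*

*Proof* All iterates lie in $U$ and all gaps lie in $[0,\eta[$. The derivation of (8) therefore applies to the steps $k,\dots,N-1$, with $r_k$ in place of $r_0$. Let $N\to+\infty$ in $q(x^k,\bar x)\le\sum_{j=k}^{N-1}q_j+\beta_2\|x^N-\bar x\|$. □

The rates follow by a standard analysis of a scalar recursion; compare [1, 4, 5].

**Theorem 3.3** *Under the assumptions of Theorem 3.1, let $\varphi(s)=s^{1-\theta}$ with $\theta\in[0,1[$, and put $c:=b/(1-\theta)^2$.*

(i) *If $\theta\le1/2$ and $Q:=(1+c\bar\lambda)^{-1/2}$, then $q(x^k,\bar x)\le(2\alpha+\kappa)\sqrt{r_0}\,Q^k$ for all large $k$.*

(ii) *If $\theta>1/2$, $\sigma:=(1-\theta)/(2\theta-1)$ and $\tau:=(2\theta-1)c/2$, then there is $\bar k$ such that*

$$q(x^k,\bar x)\le(2\alpha+\kappa)\Big(\tau\sum_{j=\bar k}^{k-1}\lambda_j\Big)^{-\sigma},\qquad k>\bar k.$$

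*Proof* By Corollary 3.1, $q(x^k,\bar x)\le(2\alpha+\kappa)\,r_k^{\min\{1/2,\,1-\theta\}}$ once $r_k\le1$, so it suffices to bound $r_k$. If some $r_k$ is zero, so are all later ones, and both claims hold. Otherwise, (2) and (KL) give

$$r_k\ge(1+z_k)\,r_{k+1},\qquad z_k:=c\lambda_k\,r_{k+1}^{\,2\theta-1}.$$

If $\theta=1/2$, then $z_k\ge c\bar\lambda$ for every $k$. If $\theta<1/2$, then $z_k\to+\infty$. In both cases $r_k\le Q^{2k}r_0$ for large $k$, which proves (i).

If $\gamma:=2\theta-1>0$, choose $\bar k$ such that $r_k\le1$ and $z_k\le1$ for $k\ge\bar k$. For these $k$, Bernoulli's inequality gives

$$(1+z_k)^{-\gamma}=\Big(1-\frac{z_k}{1+z_k}\Big)^{\gamma}\le1-\frac{\gamma z_k}{2},$$

and hence $r_k^{-\gamma}\le r_{k+1}^{-\gamma}-\tau\lambda_k$. Summing gives $r_k^{-\gamma}\ge\tau\sum_{j=\bar k}^{k-1}\lambda_j$, which proves (ii). □

**Remark 3.2** These are the rates of [1, Theorem 3.3], with one correction. The constant in part (ii) is printed there with the factor $\tau^{1-2\theta}$, whereas summing inequality (31) of [1] leads to $\tau^{-\sigma}$. Only the corrected form is claimed here, and with that reading the constants above are no larger than those of [1].

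The comparison of speeds in [1, Sect. 5] follows as it does there. If $\lambda_j\ge\lambda>1$ for all large $j$, then $\sum_{j=\bar k}^{k-1}\lambda_j>k$ for large $k$. The factor $(\sum_j\lambda_j)^{-\sigma}$ in (ii) is then smaller than the factor $k^{-\sigma}$ quoted in [1] for the primal method. This compares two upper bounds of the same order.

## 4 Comparison with the Primal and Dual Arguments

*The dual argument.* The proof in [1] is the closest earlier one. It also starts from (3) and also ends with an induction. The following parts of it are no longer needed:

(a) the alternative between $r_{k+1}>r_k/2$ and $r_{k+1}\le r_k/2$, with a separate estimate for each case;

(b) the one-step inequality [1, (13)], its auxiliary constants and its telescoping;

(c) the separate treatment of the first step;

(d) the hypothesis that the next iterate stays in a larger ball, and its verification in the proof of the global theorem.

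Lemma 3.1 replaces (a)–(c). Item (d) disappears because the last rectangle has no successor, so (KL) is never used at $x^N$.

*The primal argument.* This argument cannot be run on the $q_k$, because (2) does not bound $\|w^{k+1}\|$ by a multiple of $q_k$. It can be run on $\sqrt{d_k}$, as the abstract framework of [6] allows. For $k\ge1$ with $x^k\in U$, $0<r_k<\eta$ and $r_{k+1}\ge0$, one obtains

$$\varphi(r_k)-\varphi(r_{k+1})\ge\sqrt{b\bar\lambda}\,\frac{d_k}{\sqrt{d_{k-1}}}\ge\sqrt{b\bar\lambda}\,\big(2\sqrt{d_k}-\sqrt{d_{k-1}}\big).$$

Summing and using (3) bounds the length by

$$2\alpha\sqrt{r_0}+\kappa\sqrt{\tilde\lambda/\bar\lambda}\;\varphi(r_0).$$

This equals (7) for constant step parameters, and it suffices for [1, Theorem 3.1] when $\tilde\lambda\le4\bar\lambda$. For larger ratios it can exceed what the hypothesis of [1] allows. Lemma 3.1 never compares two consecutive steps, so the ratio does not appear in (7).

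*Sharpness.* The coefficient $\kappa$ in (7) cannot be lowered. On $\mathbb R$, take $f(x)=|x|$, $\tilde x=0$, $U=\mathbb R$, $\eta=+\infty$, $\varphi(s)=s$, $q(x,y)=\kappa|x-y|$ and $\lambda_k\equiv\lambda$. The sequence $x^k=b\lambda\max\{N-k,0\}$ satisfies (1) and (2), with $w^k=1$ for $k\le N$ and $w^k=0$ afterwards. Its length is $\kappa\,\varphi(r_0)$, and $r_0=Nb\lambda$ is arbitrarily large. So no fixed multiple of $\sqrt{r_0}$ can compensate for a smaller coefficient.

## 5 Conclusions

Under Assumption 3.1 and the local conditions (4)–(6), the capture theorem for dual descent methods reduces to the identity $r_k=d_k+r_{k+1}$, applied to the first step whose cost per unit of decrease exceeds a given level. The two summands produce the two terms of the length bound: $2\alpha\sqrt{r_0}$ from the descent condition and $\kappa\,\varphi(r_0)$ from the Kurdyka–Łojasiewicz inequality. The second coefficient is optimal. The best value of the first is not determined here.
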